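\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\providecommand*{\Nset}{\mathbb{N}}
\providecommand*{\Zset}{\mathbb{Z}}
\providecommand*{\Qset}{\mathbb{Q}}
\providecommand*{\Rset}{\mathbb{R}}
\providecommand*{\Dset}{\mathbb{D}}
\newcommand*{\x}{\mathbf{x}}
\newcommand*{\y}{\mathbf{y}}
\newcommand*{\uu}{\mathbf{u}}
\newcommand*{\vv}{\mathbf{v}}
\newcommand*{\ee}{\mathbf{e}}
\newcommand*{\ra}{\mathbf{a}}
\newcommand*{\rb}{\mathbf{b}}
\newcommand*{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Complete Termination Provers for\\ Eventual Linear Ranking Functions:\\
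Possible under Geometric Growth, Impossible in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An eventual linear ranking function starts to rank a loop once an auxiliary
increasing function has passed a threshold. Allowing a finite sequence of
auxiliary functions gives the multiphase termination witnesses that analyzers
search for up to a preset length. We ask whether this limit can be removed:
is there a sound termination prover that always halts and succeeds on every
multi-path linear constraint loop having such a witness?
We give two answers, both valid over the integers, the rationals and the reals.
Such a prover exists for \emph{geometric} witnesses, in which every required
change of a function is at least proportional to the magnitude of all the
functions of the witness. This is so although the existence of a geometric
witness is undecidable.
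For arbitrary witnesses no such prover exists, already for loops with two
unipotent affine paths, a common guard and a fixed number of variables.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Automatic termination analysis relies on classes of arguments that are simple
enough to be found mechanically. The usual guarantee for an analyzer is
completeness for such a class: it always answers, and it reports termination
whenever the loop has an argument in the class.

We study this guarantee for \emph{multi-path linear constraint} (MLC) loops.
An MLC loop over $\x = (x_1,\dots,x_n)^T$ is a finite set of rules
\[
  p(\x) \leftarrow
  A_j \begin{pmatrix} \x \\ \x' \end{pmatrix} \le \mathbf{c}_j,\; p(\x'),
\]
where the $A_j$ and $\mathbf{c}_j$ have integer entries.
The polyhedron $Q_j \subseteq \Rset^{2n}$ defined by the $j$-th constraint is
a \emph{path}. The variables range over a domain
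$\Dset \in \{\Zset,\Qset,\Rset\}$, and a \emph{transition} is a point
$(\x,\x') \in \Dset^{2n}$ of some path. The loop \emph{terminates} if no state
starts an infinite sequence of transitions.

Bagnara and Mesnard~\cite{BM13} introduced \emph{eventual linear ranking
functions} for single-path loops. A linear function $f$ increases at every
iteration, and a second one, $\rho$, has to be a ranking function only where
$f$ has passed a threshold. The idea can be repeated, with $f$ itself required
to increase only after an earlier function has passed its threshold, and so
on. We call the resulting finite sequence a \emph{witness}. Witnesses are the
same thing as multiphase ranking functions~\cite{BG17,LH15}. Tools try longer
and longer witnesses and give up at a preset limit~\cite{BDG19}.
For one path the limit is no longer necessary, because the existence of a
witness has recently been shown decidable~\cite{Gen26,ZZG26}.

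Loop bodies usually branch, however, and for MLC loops the existence of a
witness is undecidable (Proposition~\ref{prop:detection}). This does not
settle the question of completeness. An analyzer has to report termination,
and it may do so by any sound means. It need not find a witness, nor even know
whether there is one. So we ask whether some \emph{decidable} set of
terminating loops contains all loops that have a witness.

The answer depends on how the functions of the witness grow.
Section~\ref{sec:witnesses} defines \emph{geometric} witnesses, whose
functions change by amounts at least proportional to the magnitude of all of
them. For real affine loops, these include every witness that survives small
perturbations of the update matrices. Their existence is still undecidable.

In Section~\ref{sec:geometric} we give an algorithm that always halts and
proves termination of every MLC loop with a geometric witness, of whatever
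length (Theorem~\ref{thm:positive}). We obtain no bound on its complexity.
In Section~\ref{sec:arbitrary} we prove that no algorithm does the same for
all witnesses (Theorem~\ref{thm:negative}). Two affine paths are enough, and
each of them, iterated alone, produces only polynomial growth.
Section~\ref{sec:related} reviews related work, and
Section~\ref{sec:conclusion} lists some open questions.

\section{Eventual Linear Ranking Functions for\\ Multi-Path Loops}
\label{sec:witnesses}

Inequalities between vectors, strict ones included, are meant entry by entry.
We identify linear functions with vectors through the scalar product, and
$\|\cdot\|$ is the Euclidean norm.

\begin{definition}
\label{def:witness}
Let $f_1,\dots,f_d$ be linear functions, $k_1,\dots,k_d$ real thresholds and
$\rho$ an affine function. Write $f_{d+1}$ for the linear part of $-\rho$.
A state $\x$ \emph{has reached stage} $i$, where $1 \le i \le d+1$, if
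$f_l(\x) \ge k_l$ for all $l < i$.
We call $(f_1,\dots,f_d;\rho)$ a \emph{witness} for a loop if, for every $i$
and every transition $(\x,\x')$ such that $\x$ has reached stage $i$,
\begin{equation}
\label{eq:witness}
  f_i(\x'-\x) \ge 1,
  \qquad\text{and also}\quad \rho(\x) \ge 0 \text{ if } i = d+1.
\end{equation}
\end{definition}

For $d=0$ this is an affine ranking function, and for $d=1$ it is the notion
of~\cite{BM13}, in its affine variant. Real coefficients are allowed.
A loop with a witness terminates: along an infinite run,
$f_1, \dots, f_{d+1}$ would in turn tend to $+\infty$, which contradicts
$\rho \ge 0$.

\begin{remark}
If $(f_1,\dots,f_d;\rho)$ is a witness, then
$\langle k_1-f_1,\dots,k_d-f_d,\rho\rangle$ is a multiphase ranking function
in the sense of~\cite{BG17}. Conversely, a multiphase ranking function
$\langle g_1,\dots,g_d,\rho\rangle$ gives a witness whose threshold conditions
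are $g_i \le -1$.
\end{remark}

\begin{definition}
\label{def:geometric}
For a witness as above, let $|\x|_f = \max_{1 \le i \le d+1} |f_i(\x)|$.
The witness is \emph{geometric} if there is $\varepsilon > 0$ such that
\[
  f_i(\x'-\x) \ge \varepsilon \bigl( |\x|_f + |\x'|_f \bigr)
\]
for every $i$ and every transition $(\x,\x')$ such that $\x$ has reached
stage~$i$.
\end{definition}

The condition involves only the functions of the witness, so the loop may
contain other variables that behave in any way.

\begin{example}
\label{ex:two}
The loop
\[
  p(x,y) \leftarrow x \ge 0,\; y' \le y-1,\; x' \le x+y,\; p(x',y')
\]
of~\cite{BM13} has the witness $(-y;\,x)$ with threshold $1$. This witness is
not geometric. The loop
\[
  p(x,y) \leftarrow y \ge 1,\; y \le x \le 3y,\; x' = 2x,\; y' = 3y,\; p(x',y'),
\]
adapted from~\cite{BG17}, has the witness $(7y-4x;\; 4x-4y)$ with threshold
$0$. Both required changes are at least $y$, so this witness is geometric.
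\end{example}

\begin{proposition}
\label{prop:stable}
Let $\Dset=\Rset$ and let every path consist of a guard on $\x$ and an update
$\x' = U_j\x + \mathbf{d}_j$. If a witness stays valid, with the same
thresholds, under all sufficiently small real perturbations of the matrices
$U_j$, then it is geometric.
\end{proposition}
\begin{proof}
Suppose perturbations of operator norm at most $\eta>0$ are tolerated.
Let $(\x,\x')$ be a transition such that $\x$ has reached stage $i$; then
$f_i \ne 0$. Some matrix $E$ of norm at most $\eta$ has
$f_i(E\x) = -\eta\|f_i\|\,\|\x\|$. Applying~\eqref{eq:witness} to
$(\x,\x'+E\x)$ gives $f_i(\x'-\x) \ge 1 + \eta\|f_i\|\,\|\x\|$.
Finally, $|\x|_f + |\x'|_f = O(1+\|\x\|)$.
\end{proof}

The following notion is the subject of the paper.

\begin{definition}
A \emph{prover} is an algorithm that halts on every loop, returns
\textbf{true} or \textbf{false}, and returns \textbf{true} only on terminating
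loops. It is \emph{complete} for a class of witnesses if it returns
\textbf{true} on every loop that has a witness in the class.
\end{definition}

The rest of this section gives a criterion that rules out witnesses, then an
encoding of computations into matrices. Together they show that a complete
prover cannot work by deciding whether a witness exists.

\subsection{Refutation}

\begin{lemma}
\label{lem:refute}
Let $\mathcal{S}$ be a non-empty set of pairs $(\x,\y)$. Suppose that, for
each of them, $(t\x,\, t\x+t\y)$ is a transition for all large integers $t$,
and $\x$ is a non-empty finite sum of positive multiples of second components
of pairs in $\mathcal{S}$. Then the loop has no witness.
\end{lemma}
\begin{proof}
Given a witness, we show by induction on $i \le d+1$ that $f_i(\y)>0$ and
$f_i(\x)>0$ for all pairs in $\mathcal{S}$. By the induction hypothesis,
$t\x$ has reached stage $i$ for large $t$, so $f_i(t\y) \ge 1$. This holds for
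all pairs, hence $f_i(\x)>0$ as well. For $i=d+1$ we get
$\rho(t\x) \to -\infty$, against~\eqref{eq:witness}.
\end{proof}

\subsection{Words and Matrices}

A \emph{queue system} has a finite alphabet $\Gamma$ and rules $h_i \to g_i$,
$1 \le i \le m$, where $h_i,g_i$ are words with $1 \le |h_i| \le 3$ and
$|h_i| \le |g_i|$. Rule $i$ turns a word $h_iY$ into $Yg_i$.
For $w = w_1\cdots w_n \in \{1,\dots,m\}^*$, put
$h(w)=h_{w_1}\cdots h_{w_n}$, and define $g(w)$ likewise.

Given a start word $X$ with $|X| \ge 3$, we call $w$ \emph{legal} if the rules
$w_1,\dots,w_n$ can be applied to $X$ in this order. The resulting word $X_w$
then satisfies
\begin{equation}
\label{eq:queue}
  X\,g(w) = h(w)\,X_w, \qquad |X_w| \ge 3.
\end{equation}
We say that $X$ is \emph{rejected} if there are finitely many legal words and
none contains $m$. It is \emph{accepted} if some infinite sequence containing
$m$ has only legal prefixes.

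\begin{lemma}
\label{lem:queue}
There is a queue system for which no decidable set contains all rejected words
and no accepted word.
\end{lemma}
\begin{proof}
We use the textbook encoding of computations by pairs of words~\cite{HU79}.
Fix a deterministic Turing machine with halting states $q_+,q_-$ such that the
inputs leading to $q_+$ and those leading to $q_-$ are recursively
inseparable. We may assume that its tape is infinite to the right only and
that it never moves left from the first cell. Let $\square$ be the blank.
The rules are $a \to a$ for every tape symbol $a$; $\# \to \square\#$;
$qa \to bq'$ for every right move; $cqa \to q'cb$ for every left move and tape
symbol $c$; and, as rule $m$, $q_+ \to q_+$.
For an input $I$ let $X = q_0 I \square \#$.

Consider a word $C\#$, where $C$ is a non-halting configuration. The only
choice arises before a left move, and copying the symbol $c$ there blocks the
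derivation at once. Otherwise the derivation leads to $C'\square\#$, where
$C'$ is the next configuration. The state $q_-$ blocks the derivation, whereas
a configuration containing $q_+$ is copied forever, using rule $m$.
So $X$ is rejected if $I$ leads to $q_-$, and accepted if $I$ leads to $q_+$.
\end{proof}

We fix this queue system. For matrices $M_1,\dots,M_m$ we write
$M_w = M_{w_1}\cdots M_{w_n}$. The next proof uses the squared difference of
two numerical codes, a device from the theory of probabilistic automata
(see~\cite{BMT77,BC03}).

\begin{lemma}
\label{lem:matrices}
There are matrices $M_1,\dots,M_m \in \Nset^{16\times16}$, all of whose columns
have the same sum $\mu>0$, a standard basis vector $\vv$, and a computable map
from start words $X$ to integer row vectors $\gamma$, such that:
\begin{enumerate}
\item[(a)] if $X$ is rejected, then $\gamma M_w \vv < 0$ for every $w$, and
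  $\gamma M_w < 0$ for every sufficiently long $w$;
\item[(b)] if $X$ is accepted, then $\gamma M_w > 0$ for some non-empty $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify the letters with the digits $2,4,\dots,2|\Gamma|$ and let
$R = 8|\Gamma|+4$. For a word $Z=z_1\cdots z_l$ and $t\in[0,1]$, put
$[Z;t] = \sum_k z_k R^{-k} + tR^{-l}$.
Then $[ZZ';t] = [Z;[Z';t]]$, and $0 < [Z;t] \le 1/4$ if $Z$ is not empty.
If $Z$ and $Z'$ first have different letters at position $k$, then
$[Z;t]-[Z';t']$ has absolute value at least $R^{-k}$, and its sign does not
depend on $t,t'$.

Let $\eta = R^{-6}$, let $\chi_m=1$, and let $\chi_i=0$ for $i<m$.
The affine maps
\[
  \tau_i(s,t,r) = \bigl([g_i;s],\ [h_i;t],\ \eta(r+\chi_i)\bigr)
\]
send the simplex $\Delta = \{s,t,r \ge 0,\ s+t+r \le 1\}$ into itself.
Put $\tau_w = \tau_{w_1}\circ\dots\circ\tau_{w_n}$,
$D(s,t,r) = [X;s]-t$ and $E(s,t,r) = r/4$. Thus
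$D(\tau_w(s,t,r)) = [Xg(w);s]-[h(w);t]$.
For vertices $\alpha,\beta$ of $\Delta$, define
\[
  \Phi_w(\alpha,\beta) = E(\tau_w \alpha) - D(\tau_w \alpha)\,D(\tau_w \beta).
\]
In barycentric coordinates, $\tau_i$ is a non-negative rational $4\times4$
matrix $T_i$ with column sums $1$, and $D,E$ are rational row vectors.
Let $\one$ denote a row of ones. Put $M_i = \mu\, T_i\otimes T_i$ and
$\gamma = \mu'(E\otimes\one - D\otimes D)$, where the positive integers
$\mu,\mu'$ clear denominators. The entries of $\gamma M_w$ are then positive
multiples of the numbers $\Phi_w(\alpha,\beta)$. Let $\vv$ select the entry
$(o,o)$, where $o$ is the origin.

(a) Suppose $w$ is not legal, and let $w_1\cdots w_l$ be its shortest illegal
prefix. By~\eqref{eq:queue} for $w_1\cdots w_{l-1}$, the words $Xg(w)$ and
$h(w)$ have different letters at some position not beyond $3l$.
Hence $D(\tau_w\alpha)D(\tau_w\beta) \ge \eta^l$.
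As $w_1\cdots w_{l-1}$ does not contain $m$, the third coordinate of
$\tau_w\alpha$ is at most $2\eta^l$. So $\Phi_w(\alpha,\beta)<0$, that is,
$\gamma M_w<0$. This covers all sufficiently long $w$.
If $w$ is legal, then $E(\tau_w o)=0$ and
$D(\tau_w o) = R^{-|h(w)|}[X_w;0] > 0$, so $\Phi_w(o,o)<0$.

(b) Let the infinite sequence contain $m$ at position $l$, and let $w$ be its
prefix of length $n \ge l$. Then $E(\tau_w\alpha) \ge \eta^l/4$, while
$|D(\tau_w\alpha)| \le R^{-n}$ by~\eqref{eq:queue}. For large $n$, all
$\Phi_w(\alpha,\beta)$ are positive.
\end{proof}

\subsection{Detection}

\begin{definition}
\label{def:conic}
A loop is \emph{conic} if there are a rational linear function $\ell$, a
constant $\kappa>0$ and rational polyhedral cones $K_j$ such that the paths
are $\{(\x,\x')\in K_j : \ell(\x)\ge1\}$ and, on every $K_j$,
\[
  \|\x\|+\|\x'\| \le \kappa\,\ell(\x), \qquad \ell(\x) \le \kappa\,\ell(\x'-\x).
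\]
\end{definition}

\begin{proposition}
\label{prop:detection}
Over each domain, the existence of a witness and the existence of a geometric
witness are undecidable, even for conic loops.
\end{proposition}
\begin{proof}
Given $X$, take $\gamma$ from Lemma~\ref{lem:matrices}. The state consists of
blocks $\x_1,\dots,\x_m$ of $16$ variables. Writing $\xi$ for $\x_i'-\x_i$,
path $i$ is
\[
  \xi \ge 0,\quad \one\xi \ge 1,\quad \gamma\xi \le 0,\quad
  \x_1=\dots=\x_m = M_i\xi,\quad \x_j'=\x_j \ \ (j\ne i).
\]
The loop is conic, with $\ell(\x) = \sum_j \one\x_j/(m\mu)$, which equals
$\one\xi$.

Suppose $X$ is rejected. Let $\y_{i,w}$ have $M_w\vv$ in block $i$ and zero
elsewhere. The pairs $\bigl(\sum_j \y_{j,iw},\ \y_{i,w}\bigr)$ satisfy the
hypothesis of Lemma~\ref{lem:refute}, so there is no witness.

Suppose $X$ is accepted and $\gamma M_w>0$, with $w=w_1\cdots w_n$.
For $\delta>0$ and $1 \le l \le n$, define row vectors $r_l$ and functions
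$F_l$ by
\begin{align*}
  r_0 &= m(\delta\one-\gamma), &
  F_0(\x) &= \textstyle\sum_j (\delta\one-\gamma)\x_j,\\
  r_l &= r_{l-1}M_{w_l} + m\delta\one, &
  F_l(\x) &= \textstyle r_{l-1}M_{w_l}\x_{w_l} + \delta\sum_j\one\x_j .
\end{align*}
At the source of a transition all blocks are equal, so $F_l(\x)=r_l\x_1$.
The function $F_0$ always increases by at least $\delta\one\xi$.
For $l\ge1$, the increase of $F_l$ is $F_{l-1}(\x)+\delta\one\xi$ on path
$w_l$, and $\delta\one\xi$ on the other paths.
As $\delta\to0$, $r_n$ tends to $-m\gamma M_w<0$. So for small $\delta$ we
have $F_n(\x)\le0$ at every source, and
$(F_0/\delta,\dots,F_{n-1}/\delta;\,-F_n/\delta)$ is a witness with thresholds
$0$. It is geometric because $\|\x\|+\|\x'\| = O(\one\xi)$.
Lemma~\ref{lem:queue} concludes the proof.
\end{proof}

\section{A Complete Prover for Geometric Witnesses}
\label{sec:geometric}

We now construct a prover that is complete for geometric witnesses, in spite
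of Proposition~\ref{prop:detection}. It examines the directions in which a run
can go to infinity. Either these directions cannot be followed for long, which
proves termination, or finitely many of them restrict the functions that a
geometric witness can use.

We first delete the paths that contain no transition; if none is left, the
prover returns \textbf{true}. If $\Dset=\Zset$, we replace each path by its
integer hull, a computable rational polyhedron~\cite{Sch86}. The transitions
are unchanged, and each $Q_j$ is now the closed convex hull of its transitions.
Let $K_j$ be its recession cone.

We use two standard facts on non-empty polyhedra. A linear image of a
polyhedron is a polyhedron, whose recession cone is the image of the original
one. If the points $\mathbf{q}_k$ lie in a polyhedron, $t_k\to+\infty$ and
$\mathbf{q}_k/t_k$ converges, then the limit lies in the recession cone.

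\subsection{Expanding Subspaces}

For a subspace $W\subseteq\Rset^n$, let $|\x|_W$ be the norm of the orthogonal
projection of $\x$ on $W$.

\begin{definition}
A subspace $W$ is \emph{expanding} if some $c\in W$, called a \emph{clock},
satisfies
\begin{equation}
\label{eq:clock}
  c(\x'-\x) \ge 1 + |\x|_W + |\x'|_W
  \qquad\text{for all $j$ and all } (\x,\x')\in Q_j .
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:expanding}
The sum of two expanding subspaces is expanding. The span of the functions
$f_1,\dots,f_{d+1}$ of a geometric witness is expanding.
\end{lemma}
\begin{proof}
Two seminorms on $\Rset^n$ with the same kernel are equivalent.
This applies to $|\cdot|_{W_1+W_2}$ and $|\cdot|_{W_1}+|\cdot|_{W_2}$, so a
large multiple of the sum of two clocks is a clock for $W_1+W_2$.
It also applies to $|\cdot|_f$ and $|\cdot|_W$ when $W$ is the span of the
witness. Every state has reached stage $1$, so a large multiple of $f_1$
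satisfies~\eqref{eq:clock} on all transitions. The inequality defines a closed
convex set, hence it holds on each $Q_j$.
\end{proof}

\subsection{Limit Runs}

Fix an expanding subspace $W$ with clock $c$ and orthogonal projection $\pi$.
Put
\[
  \bar K_j = \{(\pi\x,\pi\x') : (\x,\x')\in K_j\}, \qquad
  B = \{\uu\in W : c(\uu)=1,\ \|\uu\|\le1\}.
\]

\begin{definition}
A \emph{limit step} is a tuple $(j,\uu,\y,\theta)$ with $\uu,\y\in B$ and
$1/\|c\| \le \theta \le 1$, such that $\uu$ is the first component of some
element of $\bar K_j$ and
\[
  \bigl((1-\theta)\uu,\ (1-\theta)\uu+\theta\y\bigr)\in\bar K_j .
\]
We call $\uu$ its \emph{source}, $\y$ its \emph{direction} and
$(1-\theta)\uu+\theta\y$ its \emph{target}. A \emph{limit run} is a sequence
of limit steps in which each target is the next source.
\end{definition}

The limit steps form a compact set. The value $\theta=1$ stands for a jump so
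large that the previous state is negligible.

\begin{lemma}
\label{lem:sound}
If, for some $N$, there is no limit run of length $N$, then the loop
terminates.
\end{lemma}
\begin{proof}
Let $\x_0,\x_1,\dots$ be an infinite run, with $(\x_k,\x_{k+1})\in Q_{j_k}$,
and let $c_k=c(\x_k)$. By~\eqref{eq:clock}, $c_k\to+\infty$.
For $k$ so large that $c_{k-1}>0$, put
\[
  \uu_k = \frac{\pi\x_k}{c_k},\qquad
  \y_k = \frac{\pi\x_{k+1}-\pi\x_k}{c_{k+1}-c_k},\qquad
  \theta_k = \frac{c_{k+1}-c_k}{c_{k+1}} .
\]
Inequality~\eqref{eq:clock} gives $\uu_k,\y_k\in B$ and
$1 \ge \theta_k \ge \|\pi\x_{k+1}\|/c_{k+1} \ge 1/\|c\|$. Moreover,
\[
  \uu_{k+1} = (1-\theta_k)\uu_k+\theta_k\y_k, \qquad
  \bigl((1-\theta_k)\uu_k,\ \uu_{k+1}\bigr) = (\pi\x_k,\pi\x_{k+1})/c_{k+1}.
\]
Along a subsequence of indices $k$, the block of $N$ consecutive tuples
starting with $(j_k,\uu_k,\y_k,\theta_k)$ converges. By the two facts on
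polyhedra, its limit is a limit run of length $N$.
\end{proof}

\subsection{Obstructions}

\begin{definition}
An \emph{obstruction} is a finite non-empty set of limit steps whose sources
all lie in the convex hull of its directions.
\end{definition}

The steps of an obstruction need not follow one another, so an obstruction
need not describe any run. What it provides is a linear constraint on
witnesses.

\begin{lemma}
\label{lem:vanish}
Suppose the functions $f_1,\dots,f_{d+1}$ of a geometric witness lie in $W$.
Then every obstruction has a direction at which they all vanish.
\end{lemma}
\begin{proof}
Let $(\x,\x')\in K_j$ satisfy $f_l(\x)>0$ for all $l<i$. We claim that
\begin{equation}
\label{eq:homogeneous}
  f_i(\x'-\x) \ge \varepsilon\,|\x'-\x|_f,
  \qquad\text{and also}\quad f_{d+1}(\x)\le0 \text{ if } i=d+1.
\end{equation}
If $(\x,\x')$ is an integer vector, add $t(\x,\x')$ to a fixed transition of
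$Q_j$. For large $t\in\Nset$ the result is a transition whose source has
reached stage $i$. Apply Definitions~\ref{def:witness}
and~\ref{def:geometric}, divide by $t$, let $t\to\infty$, and use the triangle
inequality. This proves the claim for integer points, hence for rational ones.
These are dense in $K_j$, the hypothesis is open and the conclusion is closed,
so the claim holds on $K_j$. Since the $f_l$ lie in $W$, it holds on
$\bar K_j$ too.

Now let $(j,\uu,\y,\theta)$ be a limit step with $f_l(\uu)>0$ for all $l<i$,
and choose $(\uu,\tilde\uu)\in\bar K_j$. For $\delta>0$, the point
\[
  \bigl((1-\theta)\uu,\ (1-\theta)\uu+\theta\y\bigr) + \delta(\uu,\tilde\uu)
\]
lies in $\bar K_j$, and its first component is a positive multiple of $\uu$.
Applying~\eqref{eq:homogeneous} and letting $\delta\to0$ gives
$f_i(\y)\ge\varepsilon|\y|_f$, and also $f_{d+1}(\uu)\le0$ if $i=d+1$.

Suppose $|\y|_f>0$ for every direction of an obstruction. By induction on $i$,
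the function $f_i$ is positive at all its directions, and therefore at all its
sources. For $i=d+1$ this contradicts $f_{d+1}(\uu)\le0$.
\end{proof}

The next lemma is the heart of the construction. In a limit run without jumps,
each source is an average of all the earlier directions, with positive
weights. It therefore lies strictly inside their convex hull, and this leaves
room to discard all but finitely many of them.

\begin{lemma}
\label{lem:dichotomy}
If there are limit runs of every length, then there is an obstruction.
\end{lemma}
\begin{proof}
By compactness, the limit runs $(j_k,\uu_k,\y_k,\theta_k)_{k\in\Zset}$ that are
infinite in both directions form a non-empty compact space. By Zorn's lemma it
has a minimal non-empty closed subset $\Omega$ that is invariant under shifts
in both directions. For any element of $\Omega$, the accumulation points of
its forward shifts form a non-empty closed invariant set, which must be
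$\Omega$. The same holds for its backward shifts. We distinguish two cases.

\emph{Case 1: some element of $\Omega$ has a step with $\theta=1$.}
Shift it so that $\theta_0=1$. Its forward shifts are dense in $\Omega$, so
$j_k=j_0$ for some $k\ge1$. Then $(j_0,\uu_k,\y_0,1)$ is a limit step, because
$(\mathbf{0},\y_0)\in\bar K_{j_0}$ and $\uu_k$ is the first component of an
element of $\bar K_{j_0}$. We have $\uu_1=\y_0$, and $\uu_{l+1}$ lies between
$\uu_l$ and $\y_l$. Hence $\uu_1,\dots,\uu_k$ lie in the convex hull of
$\y_0,\dots,\y_{k-1}$. The new step and the steps $1,\dots,k-1$ form an
obstruction.

\emph{Case 2: $\theta<1$ in all steps occurring in $\Omega$.}
Let $U$ and $Y$ be the sets of sources and of directions of these steps.
They are compact, and so is the convex hull $H$ of $Y$.
Any point of $U$ is the source $\uu_0$ in some element of $\Omega$, and
\[
  \uu_0 = \sum_{k\ge1}\lambda_k\,\y_{-k},
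  \qquad
  \lambda_k = \theta_{-k}\prod_{0<l<k}(1-\theta_{-l}) > 0 .
\]
Here $\sum_k\lambda_k=1$, because all $\theta_{-k}\ge1/\|c\|$. Thus
$\uu_0\in H$. If an affine function is non-negative on $H$ and zero at
$\uu_0$, then it is zero at every $\y_{-k}$. These points are dense in $Y$, so
the function is zero on $H$. It follows that $U$ is contained in the relative
interior of $H$.

Each point of $U$ thus lies in the relative interior of a simplex of dimension
$\dim H$ contained in $H$. Finitely many such simplices cover the compact set
$U$, and each of their vertices is a convex combination of finitely many
points of $Y$. So $U$ lies in the convex hull of a finite set
$Y_0\subseteq Y$. For each $\y\in Y_0$, choose a step with direction $\y$
occurring in $\Omega$. These steps have their sources in $U$, so they form an
obstruction.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{algo} combines the preceding lemmas. Its argument is a subspace
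in which the functions of a witness are still allowed to lie.

\begin{algorithm}
\caption{$\mathrm{PROVE}(V)$}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE an MLC loop prepared as above, and a subspace $V\subseteq\Rset^n$
  with a real algebraic basis
\ENSURE returns \TRUE\ only if the loop terminates, and does so whenever the
  loop has a geometric witness with $f_1,\dots,f_{d+1}\in V$
\IF{$V$ contains no expanding subspace}
  \RETURN \FALSE
\ENDIF
\STATE $W \gets$ an expanding subspace of $V$ of largest dimension
\STATE $c \gets$ a clock for $W$
\FOR{$N=1,2,\dots$}
  \IF{there is no limit run of length $N$}
    \RETURN \TRUE
  \ELSIF{there is an obstruction $O$ with at most $N$ steps}
    \RETURN $\bigvee_{\y \text{ direction of } O}
             \mathrm{PROVE}\bigl(\{f\in W : f(\y)=0\}\bigr)$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:positive}
Over each of $\Zset$, $\Qset$ and $\Rset$, the call
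$\mathrm{PROVE}(\Rset^n)$ is a prover for MLC loops that is complete for
geometric witnesses.
\end{theorem}
\begin{proof}
\emph{Effectiveness.} Represent subspaces by their projection matrices. Every
test is then a first-order sentence over the ordered field of reals, with
algebraic parameters. Such sentences are decidable, and an algebraic point of
a non-empty definable set can be computed~\cite{BPR06}. This gives $W$, $c$
and $O$.

\emph{Halting.} The \textbf{for} loop ends by Lemma~\ref{lem:dichotomy}.
It makes finitely many recursive calls. Each is on a proper subspace of $W$,
since $c\in W$ and $c(\y)=1$.

\emph{Soundness.} This is Lemma~\ref{lem:sound}.

\emph{Completeness.} We use induction on $\dim V$. Let the functions of a
geometric witness lie in $V$. By Lemma~\ref{lem:expanding} their span is
expanding, and so is its sum with $W$. By maximality, the span is contained in
$W$. If the algorithm finds an obstruction, then by Lemma~\ref{lem:vanish} the
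span is contained in the argument of one of the recursive calls. That call
returns \textbf{true}.
\end{proof}

\begin{example}
For the second loop of Example~\ref{ex:two} we have $W=\Rset^2$. The ratio
$x/y$ lies in $[1,3]$ at the source of a limit step, and the step multiplies it
by $2/3$. So there is no limit run of length $4$.
\end{example}

On real conic loops, the restriction to geometric witnesses can be dropped.

\begin{corollary}
\label{cor:conic}
Over $\Rset$, $\mathrm{PROVE}(\Rset^n)$ returns \textbf{true} on every conic
loop that has a witness of any kind.
\end{corollary}
\begin{proof}
The function $(\kappa+\kappa^2)\ell$ is a clock for $\Rset^n$, so $W=\Rset^n$.
The recession cones of the non-empty paths are the cones $K_j$ of
Definition~\ref{def:conic}. These contain no point $(\mathbf{0},\y)$ with
$\y\ne\mathbf{0}$, so $\theta<1$ in every limit step. Also, all large
multiples of a non-zero point of $K_j$ are transitions. Given an obstruction,
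the pairs $((1-\theta)\uu,\theta\y)$ would therefore satisfy the hypothesis of
Lemma~\ref{lem:refute}. So a loop with a witness has no obstruction, and the
\textbf{for} loop returns \textbf{true}.
\end{proof}

\begin{remark}
Termination of real conic loops is itself undecidable. Indeed, it is
undecidable whether finitely many rational affine maps of the plane, each
defined on a closed unit square, admit an infinite orbit~\cite{Kar07}.
Representing a point $\mathbf{q}$ by $(t,t\mathbf{q})$, with $t\ge1$ and
$t'=2t$, turns such a system into a conic loop. Among real conic loops, then,
those with a witness and those that terminate form two undecidable sets, and
Algorithm~\ref{algo} decides a set that lies between them.
\end{remark}

\section{No Complete Prover for Arbitrary Witnesses}
\label{sec:arbitrary}

To rule out every prover, we must construct loops that have a witness in one
case and really run forever in the other. For updates
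$\x'=\x+P_j\x+\ee$, witnesses are governed by products of the matrices $P_j$,
whereas runs are governed by products of the matrices $I+P_j$.
Section~\ref{sec:geometric} exploited the gap between the two. Nilpotent
matrices close the gap: a power $(I+P_j)^t$ is a polynomial in $t$, and for
large $t$ its leading term, a power of $P_j$, dominates.

\subsection{The Loops}

The vector $\x$ consists of \emph{registers}
$\ra_0,\dots,\ra_m,\rb_1,\dots,\rb_{m^2}$ of $16$ variables each. They are the
vertices of a graph whose edges have a type and carry a matrix:
\[
\begin{array}{lll}
  \text{type 1:} & \ra_0\to\ra_1\to\dots\to\ra_m & \text{carrying } I,\\
  \text{type 2:} & \rb_{m^2}\to\dots\to\rb_1\to\ra_0 & \text{carrying } I,\\
  \text{type 2:} & \ra_i\to\rb_{m^2+1-i^2}\quad(1\le i\le m)
                 & \text{carrying } M_i .
\end{array}
\]
Let $P_j$ be the block matrix of the edges of type $j$. That is, each register
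of $P_j\x$ is the sum, over its incoming edges of type $j$, of the matrix of
the edge applied to the register at which the edge starts.
The edges of one type form no cycle, so $P_1$ and $P_2$ are nilpotent.
From $\ra_i$, $i\ge1$, the edges of type 2 lead to $\ra_0$ in exactly
$L_i = m^2+2-i^2$ steps and stop there.

Let $\ee$ have $\vv$ in every register. For an integer row vector $\varphi$,
the loop $C_\varphi$ is
\begin{align*}
  p(\x,z) &\leftarrow \x\ge0,\ z\ge0,\
     \x'=\x+P_1\x+\ee,\ z'=z+\varphi\x-1,\ p(\x',z'),\\
  p(\x,z) &\leftarrow \x\ge0,\ z\ge0,\
     \x'=\x+P_2\x+\ee,\ z'=z-1,\ p(\x',z').
\end{align*}
Both updates are unipotent, that is, their only eigenvalue is $1$.
Given a start word $X$, we take $\gamma$ from Lemma~\ref{lem:matrices} and
define $\varphi$ by $\varphi\x=\gamma\,\ra_m$.

\subsection{Rejected Words}

\begin{lemma}
\label{lem:rejected}
If $X$ is rejected, then $C_\varphi$ has a witness over $\Rset$ with integer
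coefficients, thresholds $0$ and $\rho=z$.
\end{lemma}
\begin{proof}
For $\omega=\omega_1\cdots\omega_k\in\{1,2\}^*$, let
$\varphi_\omega=\varphi P_{\omega_1}\cdots P_{\omega_k}$.
Then $\varphi_\omega\x$ is a sum over the walks that end in $\ra_m$ and whose
edges have types $\omega_k,\dots,\omega_1$. A walk contributes $\gamma M_w$
applied to its first register, where $w$ lists its edges carrying some $M_i$,
from last to first. By Lemma~\ref{lem:matrices}(a) and integrality,
\[
  \varphi_\omega\ne0 \implies \varphi_\omega\ee\le-1 .
\]
The other edges form no cycle, so long walks have long words $w$. By
Lemma~\ref{lem:matrices}(a) again, there is $L\ge1$ such that
$\varphi_\omega\le0$ whenever $|\omega|=L$.

Let $f_1,\dots,f_d$ be the non-zero functions $-\varphi_\omega$ with
$|\omega|<L$, listed by decreasing length of $\omega$. On path $j$, the
function $f_i=-\varphi_\omega$ increases by
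\[
  -\varphi_{\omega j}\,\x-\varphi_\omega\ee \ \ge\ -\varphi_{\omega j}\,\x+1 .
\]
If the state has reached stage $i$, then $-\varphi_{\omega j}\,\x\ge0$.
Indeed, either $\varphi_{\omega j}=0$, or $|\omega j|=L$ and $\x\ge0$, or
$-\varphi_{\omega j}$ occurs earlier in the list.

The last function is $f_d=-\varphi$, which is non-zero since $\gamma\vv<0$.
At stage $d+1$ we thus have $\varphi\x\le0$. So $z$ decreases by at least $1$
on both paths, and $z\ge0$ by the guard.
\end{proof}

\subsection{Accepted Words}

Put $U_j=I+P_j$, and let $\psi=\varphi P_1^m$, so that
$\psi\x=\gamma\,\ra_0$.

\begin{lemma}
\label{lem:product}
If $X$ is accepted, then $\psi S>0$ for some finite product $S$ of the matrices
$U_1,U_2$.
\end{lemma}
\begin{proof}
For $1\le i\le m$ and $N\in\Nset$, consider
\[
  H_i(N) = U_2^{\,N}\,U_1^{\,N^{2i}}
         = \sum_{k,l}\binom{N^{2i}}{k}\binom{N}{l}P_2^{\,l}P_1^{\,k}.
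\]
A walk of $k$ edges of type 1 followed by $l$ edges of type 2 contributes a
polynomial of degree $2ik+l$ in $N$. If $k=0$, the degree is at most
$L_1=m^2+1$. If $k\ge1$, the first part of the walk ends in some $\ra_{k'}$
with $k'\ge k$. Then $l\le L_{k'}\le L_k$, and
\[
  2ik+l \le m^2+2+i^2-(k-i)^2 .
\]
So the degree $m^2+2+i^2$ is the largest, and a single walk attains it: the one
from $\ra_0$ through $\ra_i$ and the edge carrying $M_i$ back to $\ra_0$.
Hence $H_i(N)/N^{m^2+2+i^2}$ tends to a positive multiple of the matrix with
$M_i$ in block $(\ra_0,\ra_0)$ and zero elsewhere.

Let $G=U_2^{\,m^2+1}$, and let $G_0$ consist of its rows for $\ra_0$.
Every register is joined to $\ra_0$ by at most $m^2+1$ edges of type 2, and no
$M_i$ has a zero column. So $G_0$ is non-negative and has no zero column.
Take $w=w_1\cdots w_n$ with $\gamma M_w>0$, and let
$S=H_{w_1}(N)\cdots H_{w_n}(N)\,G$. Divided by a power of $N$, the row $\psi S$
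tends to a positive multiple of $\gamma M_wG_0>0$. Any large $N$ will do.
\end{proof}

\begin{lemma}
\label{lem:accepted}
If $X$ is accepted, then $C_\varphi$ has an infinite integer run in which the
paths are chosen periodically.
\end{lemma}
\begin{proof}
For $\x\ge0$, let $|\x|$ be the sum of its entries. Take $S$ from
Lemma~\ref{lem:product}; by integrality, $\psi S\x\ge|\x|$.
One period consists of the sequence of paths that produces $S$, followed by $s$
iterations of path 1. We have to choose $s$.

First omit the constants $\ee$ and $-1$ from the updates, and start from
$(\x,z)$ with $\x\ge0$. After the first part of the period the registers hold
$S\x$. The next $t$ iterations of path 1 add to $z$ the quantity
\[
  \sum_{k<t}\varphi\,U_1^k S\x
  = \sum_{l=0}^{m}\binom{t}{l+1}\varphi P_1^{\,l}S\x ,
\]
whose last term is $\binom{t}{m+1}\psi S\x$. So there is a constant $a>0$,
independent of $\x,z,t$, with the following properties. During the first part,
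$z$ stays within $a|\x|$ of its initial value. The state $(\x_t,z_t)$ reached
$t$ iterations after the first part satisfies
\[
  z_t \ge z+\Bigl(\tbinom{t}{m+1}-a(1+t)^m\Bigr)|\x|,
  \qquad
  |\x_t| \le a(1+t)^m|\x| .
\]
Since $\binom{t}{m+1}$ has degree $m+1$ in $t$, we can choose first $b$ and
then $s$ such that
\[
  b \ge 1+\max_{t\in\Nset}\Bigl(a(1+t)^m-\tbinom{t}{m+1}\Bigr),
  \qquad
  \tbinom{s}{m+1} \ge (b+1)\,a(1+s)^m .
\]
In particular $b\ge1+a$. If $z\ge b|\x|$ initially, then the last variable is
at least $|\x|$ throughout the period, and $z_s\ge|\x|+b|\x_s|$.

Now restore the constants. The period is fixed, so at each of its steps they
change the last variable and the sum of the registers by at most some $a'$,
independent of the initial state. Consider the set
\[
  \bigl\{(\x,z) : \x\ge0,\ \ |\x|\ge(b+1)a',\ \ z\ge b|\x|\bigr\}.
\]
From a state in this set the guard holds throughout the period. The period
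ends in a state $(\hat\x,\hat z)$ with $\hat\x\ge\x$ and
$\hat z\ge|\x|-a'+b(|\hat\x|-a')\ge b|\hat\x|$, which is again in the set.
As the set contains integer points, the period can be repeated forever over
the integers.
\end{proof}

\subsection{Consequences}

\begin{theorem}
\label{thm:negative}
Over each of $\Zset$, $\Qset$ and $\Rset$, no prover is complete for all
witnesses. This holds already for the loops $C_\varphi$, which have two
unipotent affine paths and a common guard, and in which everything but the
vector $\varphi$ is fixed. It also holds for deterministic loops with two
affine paths and a fixed number of variables.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:rejected} and~\ref{lem:accepted}, a complete prover would
return \textbf{true} on $C_\varphi$ when $X$ is rejected, and \textbf{false}
when $X$ is accepted. This contradicts Lemma~\ref{lem:queue}.

To make the loop deterministic, add variables $y,q$. Extend path 1 by
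$2y\le q-1,\ y'=2y,\ q'=q$, and path 2 by $2y\ge q,\ y'=2y-q,\ q'=q$.
The guards are now disjoint, and the witness of Lemma~\ref{lem:rejected}
remains valid. Given a period of length $T$, let $q=2^T-1$ and let the $T$
binary digits of $y$ spell the period, with $0$ for path 1 and $1$ for path 2.
Each iteration takes the path named by the leading digit and rotates the
digits. So the run of Lemma~\ref{lem:accepted} is preserved.
\end{proof}

\begin{corollary}
\label{cor:classes}
Over each domain, every set of terminating MLC loops that contains all loops
with a witness is undecidable.
\end{corollary}

Decidability therefore cannot be recovered by passing to a more expressive
sound method. This applies to the general lexicographic linear ranking
functions of~\cite{BG17}. It applies equally to witnesses combined with
unrolling, supporting invariants, case distinctions or non-linear components.

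\section{Related Work}
\label{sec:related}

Eventual decrease was used as a termination argument by Bradley, Manna and
Sipma~\cite{BMS05a,BMS05b}. The functions $\varphi_\omega$ of
Lemma~\ref{lem:rejected} form a tree of finite differences in their style.
Bagnara and Mesnard~\cite{BM13} gave complete algorithms for one path and one
increasing function. Leike and Heizmann~\cite{LH15} introduced multiphase
templates of any given length. Ben-Amram and Genaim~\cite{BG17} settled the
single-path problem for a given length, and showed that the length needed is
not bounded in terms of the number of variables. For MLC loops, complete
algorithms are known for restricted lexicographic
classes~\cite{ADFG10,BG14}, which do not cover the first loop of
Example~\ref{ex:two}. See~\cite{BGOW25} for a survey.

For one path and unbounded length, Ben-Amram, Dom\'enech and
Genaim~\cite{BDG19} related witnesses to the displacements $\x'-\x$, a point of
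view that we use throughout. Genaim~\cite{Gen26} proved that existence is
decidable for affine loops. Zhao, Zhao and Gan~\cite{ZZG26} show that it is
coNP-complete for all single-path loops, over all three domains. The number of
paths in Theorem~\ref{thm:negative} is thus the least possible.
Karimov, Ouaknine and Worrell~\cite{KOW26} decide single-path termination
itself over $\Rset$ and $\Qset$.

The works closest to Section~\ref{sec:geometric} are~\cite{Gen26,KOW26}.
Both find an eigenvector by a fixed-point theorem and lower the dimension by a
quotient. An obstruction with a single step and $\theta<1$ is such an
eigenvector, and our recursion on subspaces plays the role of their quotients.
With several paths the transition relation is not convex and an eigenvector
need not exist. Lemma~\ref{lem:dichotomy} replaces it by a finite set of
steps, obtained from a minimal set in the sense of Birkhoff. Using strict
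inclusion to replace a convex set by a polytope is familiar from control
theory~\cite{Bla94}.

Undecidability has also been shown for the existence of semilinear
invariants~\cite{FLO19} and of polyhedral invariants~\cite{Mon26}.
Like Proposition~\ref{prop:detection}, these are statements about detecting a
certificate. Theorems~\ref{thm:positive} and~\ref{thm:negative} show that, for
eventual ranking, undecidable detection is compatible with either answer to
the question of completeness. We know of no earlier treatment of that question
for MLC loops.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We asked whether a termination prover that always halts can match the full
strength of iterated eventual linear ranking functions on loops that branch.
For geometric witnesses it can, although no algorithm decides whether such a
witness exists. For arbitrary witnesses it cannot, and two unipotent paths are
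enough to prevent it.

Algorithm~\ref{algo} has not been implemented. Its halting rests on
compactness, and a quantitative form of Lemma~\ref{lem:dichotomy} would be
needed to bound its cost. The number of variables in
Theorem~\ref{thm:negative} is fixed but large, and we have not tried to reduce
it.

Two cases between our theorems remain open. In the first, the increasing
functions grow geometrically while $\rho$ is an ordinary counter. In the
second, the update matrices are unitriangular in a common basis, which excludes
the feedback between the two paths of $C_\varphi$.

\end{document}
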